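\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{The Limits of Linear Maps in Kernel Two-Sample Tests\\ for Diffusion Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

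\begin{document}
\maketitle

\begin{abstract}
The kernel two-sample test of Wynne and Duncan compares two samples of functions through the kernel $\exp(-\frac12\norm{T(x)-T(y)}^2)$, and its power depends on the map $T$. We determine how much can be gained by optimising over linear $T$ when the functions are paths of a stationary scalar diffusion, with an Ornstein-Uhlenbeck drift plus a compactly supported perturbation of Sobolev smoothness $s>5/4$. With $n$ paths per sample, the best separation rate for the drift over all bounded linear $T$ is $n^{-2s/(4s+5)}$. The lower bound allows $T$ to depend on both distributions, though not on the test data, and it is attained by observing each path at a single time. An explicit nonlinear $T$ attains $n^{-2s/(4s+1)}$, which is minimax among all tests. A fixed injective linear $T$ attains no polynomial rate, with any deterministic bandwidths or with the median heuristic. If the perturbation may depend on time and $s>2$, then no sequence of linear maps chosen in advance attains a polynomial rate, whereas nonlinear maps do. The lower bounds apply to the power of the permutation test itself.
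\end{abstract}

\section{Introduction}\label{sec:introduction}

Two-sample tests based on Maximum Mean Discrepancy (MMD) \cite{Gretton2012} can be run on any space that carries a kernel, which makes them attractive for functional data. Wynne and Duncan \cite{Wynne2022} developed such a test using the squared-exponential $T$ (SE-$T$) kernel
\begin{align}\label{eq:SET}
k_T(x,y)=e^{-\frac12\norm{T(x)-T(y)}_{\calY}^2},
\end{align}
where $T$ maps the function space into a separable Hilbert space $\calY$. They proved that $k_T$ is characteristic whenever $T$ is continuous and injective, and showed numerically that a good choice of $T$ increases power. Most of their choices are linear: multiples of the identity, integral operators and weighted projections. One choice, $T(x)=(x,x^2)$, is not, and it does well in several of their experiments. They leave the tuning of $T$ to future work. This paper asks how far such tuning can go.

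On $\bbR^d$ the answer is reassuring. The Gauss kernel with a suitable bandwidth, that is $T=\gamma^{-1}I$, gives a minimax optimal test over Sobolev balls \cite{Li2019}. This remains true with permutation calibration \cite{Kim2022}, and aggregating over bandwidths is nearly optimal when the smoothness is unknown \cite{Schrab2023}. So the simplest linear maps already suffice.

The negative results we know of are of two kinds. A \emph{fixed} kernel is suboptimal over smoothness classes defined by its own integral operator, which can be repaired by regularisation \cite{Balasubramanian2021,Hagrass2024}, see also \cite{Hagrass2026}. Isotropic kernels lose power as the dimension grows, and in suitable regimes they only detect differences in low order moments \cite{Ramdas2015,Gao2023,Yan2023}. Neither kind of result excludes a well chosen, anisotropic, sample size dependent $T$. For stochastic processes, tests built on the nonlinear signature map are studied in \cite{Chevyrev2022,Alden2025}, and minimax tests for the drift of one long diffusion path, not based on MMD, are given in \cite{Brutsche2022}. We are not aware of an earlier sharp power bound for \eqref{eq:SET} on a function space that is uniform over all linear $T$.

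We have two aims. The first is to find the exact performance of the best linear $T$ in a classical model for random functions, scalar diffusions with unknown drift. The second is to compare it with what a nonlinear $T$, or any other test, can achieve. Writing $s$ for the smoothness of the drift and $n$ for the sample size, our contributions are the following.

\begin{enumerate}
\item For stationary diffusions and $s>5/4$, the best separation rate over all bounded linear $T$ not depending on the test data is $n^{-2s/(4s+5)}$. At the level of rates, the best such $T$ does no better than keeping one value of each path.
\item A nonlinear $T$ built from the occupation measure of the path has rate $n^{-2s/(4s+1)}$ for $s>1$, and no test has a better rate.
\item For $s>1$, a fixed injective linear $T$ has no polynomial rate under any deterministic bandwidths or the median heuristic. For time dependent drifts and $s>2$, the same holds for every sequence of linear maps chosen in advance, but not for nonlinear maps.
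\item We give a criterion for the permutation test with a linear $T$ to have trivial power. It needs no limit theorem for the statistic, and covers kernels so narrow that a few nearest pairs dominate.
\end{enumerate}

Section \ref{sec:model} describes the model and Section \ref{sec:test} the test. Section \ref{sec:linear} finds the rate of the best linear map and Section \ref{sec:nonlinear} the minimax rate. Section \ref{sec:selection} treats bandwidth selection and time dependent drifts. Section \ref{sec:conclusion} discusses what remains open. All proofs are in the Appendix.

\section{Diffusion Modelling of Functional Data}\label{sec:model}

Let $\calX=C([0,1])$ and let $\mu$ be the law of the stationary Ornstein-Uhlenbeck process $dx_t=-\frac12x_t\,dt+dW_t$. This is the centred Gaussian measure with covariance $e^{-\abs{t-t'}/2}$. Its generator is $L=\frac12\partial_y^2-\frac12y\partial_y$ and its marginal density is the standard normal density $\varphi$. We write $\norm{\cdot}_p$ for norms in $L^p(\mu)$ or $L^p(\mu\otimes\mu)$, and $\langle\cdot,\cdot\rangle_\mu$ for the inner product of $L^2(\mu)$.

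Given a potential $u(t,y)$, let $P_u$ be the law of
\begin{align*}
dx_t=\tfrac12\big(\partial_yu(t,x_t)-x_t\big)dt+dW_t,\qquad x_0\sim\varphi_u\coloneqq C_u^{-1}\varphi\, e^{u(0,\cdot)},
\end{align*}
where $C_u$ is the normalising constant. We use two Sobolev classes of potentials,
\begin{align*}
\calU_s&=\{u=u(y)\colon \norm{u}_{W_2^{s+1}(\bbR)}\le1,\ u=0\text{ for }\abs{y}\ge1\},&&s>1,\\
\calV_s&=\{u=u(t,y)\colon \norm{u}_{W_2^{s+1}(\bbR^2)}\le1,\ u=0\text{ for }\abs{y}\ge1\},&&s>2.
\end{align*}
For $u\in\calU_s$ the process is stationary and reversible. The distance between two models is measured on the drifts, by $d(u,v)=\norm{\partial_yu-\partial_yv}_{L^2([0,1]\times\bbR)}$.

If $u$ is twice continuously differentiable, the formulas of Girsanov and It\^o give
\begin{align}\label{eq:density}
p_u\coloneqq\frac{dP_u}{d\mu}=C_u^{-1}e^{\ell_u-q_u},\qquad q_u=\frac18\int_0^1\partial_yu(t,x_t)^2dt,
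\end{align}
where, with $W$ the Brownian motion driving $x$ under $\mu$,
\begin{equation}\label{eq:score}
\begin{aligned}
\ell_u&=u(0,x_0)+\frac12\int_0^1\partial_yu(t,x_t)\,dW_t\\
&=\frac{u(0,x_0)+u(1,x_1)}2-\frac12\int_0^1(\partial_t+L)u(t,x_t)\,dt.
\end{aligned}
\end{equation}

We use standard facts on Gaussian measures \cite{Bogachev1998}. The Cameron-Martin space $\calH$ of $\mu$ equals $W_2^1([0,1])$ as a set, and its inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\abs{\cdot}$. Each $h\in\calH$ defines a linear functional $\hat h(x)\sim\mathcal N(0,\abs{h}^2)$. The elements $e_t=e^{-\abs{t-\cdot}/2}$ satisfy $\hat e_t(x)=x_t$ and $\langle e_t,e_{t'}\rangle=e^{-\abs{t-t'}/2}$.

\section{The Kernel Two-Sample Test and Separation Rates}\label{sec:test}

Let $z_1,\ldots,z_n\sim P$ and $z_{n+1},\ldots,z_{2n}\sim Q$ be independent. The unbiased estimator of $\MMD_k(P,Q)^2=\iint k\,d(P-Q)\,d(P-Q)$ used in \cite{Gretton2012,Wynne2022} is $S/(n(n-1))$, where
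\begin{align*}
S=S(k)=\sum_{i,j=1}^{2n}w_{ij}k(z_i,z_j).
\end{align*}
Here $w_{ij}=0$ if $\abs{i-j}\in\{0,n\}$. Otherwise $w_{ij}=1$ if $i,j$ belong to the same sample and $w_{ij}=-1$ if they do not. The rows of $w$ sum to zero, so adding $F(x)+F(y)$ to $k$ leaves $S$ unchanged. Let $S^\kappa$ be the statistic computed from $z_{\kappa(1)},\ldots,z_{\kappa(2n)}$, for an independent uniform permutation $\kappa$. The permutation test at level $\alpha\in(0,1)$ rejects when
\[
\hat p=\bbP(S^\kappa\ge S\mid z_1,\ldots,z_{2n})\le\alpha.
\]

By a \emph{linear map} we mean a bounded linear map from $\calX$ into a real, separable Hilbert space, which may vary with the map. This includes all bounded operators on $L^2([0,1])$, as well as evaluation on a mesh followed by any linear reconstruction. The bandwidth is absorbed into $T$. As in \cite{Wynne2022}, a map is \emph{admissible} if it is continuous and injective. Maps are deterministic unless stated otherwise, and $\eps_n$ always denotes a positive sequence tending to zero.

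\begin{definition}
Consider the tests with kernels $k_{T_n}$. The maps $T_n$ \emph{detect} $\eps_n$ over a class of potentials if, for each $\alpha$, the power tends to one uniformly over all $(P_u,P_v)$ in the class with $d(u,v)\ge\eps_n$. They are \emph{blind} to $(P_n,Q_n)$ if, for each $\alpha$, the power is at most $\alpha+o(1)$, and moreover
\[
\sup_{c\in\bbR}\abs[\big]{\bbP_{P_n,Q_n}(S>c)-\bbP_{P_n,P_n}(S>c)}\to0 .
\]
\end{definition}

Blindness therefore rules out both permutation calibration and every deterministic threshold. Our positive results use the next lemma, a version of the two moments argument of \cite{Kim2022}.

\begin{lemma}\label{lem:power}
Let $k,k'$ be bounded kernels, $R=(P+Q)/2$ and
\[
\vartheta=\frac{\norm{k}_{L^2(R\otimes R)}}{n\,\MMD_k(P,Q)^2}<\infty.
\]
Suppose that, for some $c>0$ and some function $F$, the $L^1(R\otimes R)$ norm of $ck'(x,y)-k(x,y)-F(x)-F(y)$ is at most $\vartheta'\MMD_k(P,Q)^2$. Then the permutation test with kernel $k'$ has power at least $1-C(\vartheta+\vartheta^2+\vartheta')/\alpha$, for an absolute constant $C$.
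\end{lemma}

\section{The Best Linear Map}\label{sec:linear}

\begin{theorem}\label{thm:linear}
Let $s>5/4$.
\begin{enumerate}
\item[(i)] If $n^{2s/(4s+5)}\eps_n\to0$, then there are $u_n\in\calU_s$, with $d(u_n,-u_n)\ge\eps_n$ for large $n$, such that every sequence of linear maps is blind to $(P_{u_n},P_{-u_n})$.
\item[(ii)] If $n^{2s/(4s+5)}\eps_n\to\infty$, then the maps $T_nx=\omega_nx_0$, for suitable $\omega_n\asymp\eps_n^{-1/s}$, detect $\eps_n$ over $\calU_s$. So do suitable admissible linear maps that are bounded on $L^2([0,1])$.
\end{enumerate}
\end{theorem}

The alternative in (i) is chosen before the maps, so the supremum of the power over all linear $T$ is at most $\alpha+o(1)$. In particular the bound holds if $T$ is learned from an independent training sample of any size.

\subsection{The Signal-to-Noise Ratio}

Fix a smooth, even, non-zero function $\chi$ supported in $(-1,1)$. Let $\psi$ be either the constant $1$ or a smooth non-zero function supported in $(0,1)$. For a large frequency $\omega$ our alternatives are $(P_u,P_{-u})$ with
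\begin{align}\label{eq:alternative}
u(t,y)=c_0\,\omega^{-s-1}\psi(t)\chi(y)\sin(\omega y).
\end{align}
For small $c_0$ this belongs to $\calU_s$ in the first case and to $\calV_s$ in the second, and $d(u,-u)\asymp\omega^{-s}$. The second case is only needed in Section \ref{sec:selection}.

Given a linear map $T\neq0$, define the trace class operator $A$ on $\calH$ by $\langle Ah,h'\rangle=\langle Th,Th'\rangle_\calY$, and let $a_j$ be its eigenvalues. For independent $x,y\sim\mu$ we have $k_T(x,y)=\exp(-\sum_ja_jN_j^2)$, where the coordinates $N_j$ of $(x-y)/\sqrt2$ are independent standard normals. Set
\begin{align*}
Z=\bbE k_T=\prod_j(1+2a_j)^{-\frac12},\quad \nu=\norm{k_T}_2=\prod_j(1+4a_j)^{-\frac14},\quad\sigma^2=\nu^2-Z^2.
\end{align*}

Wynne and Duncan assess a kernel by the ratio $\MMD^2/\sqrt{\xi_2}$, where $\xi_2$ is the variance of $k(x,x')+k(y,y')-k(x,y')-k(x',y)$ for independent $x,x'\sim P$ and $y,y'\sim Q$. The next result bounds this ratio uniformly in $T$.

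\begin{proposition}\label{prop:snr}
Let $s>1$ and let $u$ be as in \eqref{eq:alternative} with $\psi=1$. For all large $\omega$ and every linear map $T\ne0$,
\[
\MMD_{k_T}(P_u,P_{-u})^2\le C\omega^{-2s-\frac52}\sigma\le C'\omega^{-2s-\frac52}\sqrt{\xi_2},
\]
where $C,C'$ do not depend on $T$ or $\omega$.
\end{proposition}

The exponent comes from the following inequality. Put $B=(I+2A)^{-1}$ and $b(t)=\langle Be_t,e_t\rangle$. If pairs $(x,y)$ are weighted by $k_T$, then $x_t-y_t$ has variance $2b(t)$, so $b(t)^{1/2}$ measures how finely the kernel resolves the value of a path at time $t$.

\begin{lemma}\label{lem:resolution}
For every linear map $T$, $t\in[0,1]$ and $r>0$,
\[
\frac Z\nu\le(2b(t))^{\frac14},\qquad\frac Z\nu\,\mathrm{Leb}\{t\in[0,1]\colon b(t)\le r\}\le 512\,r^{\frac54}.
\]
\end{lemma}

Informally, a path carries about $\omega^2$ nearly independent pieces of information on the oscillation \eqref{eq:alternative}, one per time interval of length $\omega^{-2}$. To use a piece the kernel needs $b(t)\lesssim\omega^{-2}$ there. Each additional interval resolved in this way costs a constant factor in $Z/\nu$, so it only pays to use a bounded number of them.

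\subsection{From Signal-to-Noise Ratio to Power}\label{subsec:criterion}

A small ratio does not by itself imply low power. For a narrow kernel, $\sigma$ may be determined by pairs too close to occur among $2n$ paths, and then it overstates the fluctuations of $S$. To find their true scale, define for $0<\lambda\le2$
\begin{align}\label{eq:entropy}
\rho=\frac{k_T^\lambda}{\bbE k_T^\lambda},\qquad H(\lambda)=\bbE[\rho\log\rho]=\frac12\sum_j\big(-\log(1-r_j)-r_j\big),\qquad r_j=\frac{2\lambda a_j}{1+2\lambda a_j},
\end{align}
with expectations under $\mu\otimes\mu$. The function $H$ is continuous and strictly increasing, with $H(0+)=0$. Fix $\delta\in(0,1)$ and a smooth function $\Theta$ on $[0,\infty)$ with $0\le\Theta(y)\le\min(y,2)$, $\Theta(y)=y$ for $y\le1$ and $\Theta(y)=2$ for $y\ge3$. We define $\lambda$, a scale $\tau$ and a modified kernel $g$ in two cases, and abbreviate $H=H(\lambda)$.
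\begin{itemize}
\item $T$ is \emph{diffuse} if $H(2)\le(2-\delta)\log n$. Then $\lambda=2$, $\tau=n\sigma$ and $g=k_T-Z$.
\item Otherwise $T$ is \emph{peaked}. Then $\lambda$ solves $H(\lambda)=(2-\delta)\log n$, the scale is given by $\tau^\lambda=e^{H-4\sqrt H}\,\bbE k_T^\lambda$, and $g=\tau\,\Theta(k_T/\tau)$.
\end{itemize}
Let $G$ be the integral operator on $L^2(\mu)$ with kernel $g$.

\begin{proposition}\label{prop:blind}
Let $P_n,Q_n$ have $\mu$-densities with values in $[\frac12,2]$, and suppose that $f=d(Q_n-P_n)/d\mu$ satisfies $n^{2\delta}\norm{f}_\infty\to0$. Non-zero linear maps $T_n$ are blind to $(P_n,Q_n)$ provided that
\begin{align}\label{eq:criterion}
\frac{n^2\abs{\langle f,Gf\rangle_\mu}}{\tau}+\frac{n^3\Var_\mu(Gf)}{\tau^2}\to0.
\end{align}
\end{proposition}

The case $T=0$ gives $S=0$ and a test that never rejects, so we ignore it from now on.

\section{Nonlinear Maps and the Minimax Rate}\label{sec:nonlinear}

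The loss in Theorem \ref{thm:linear} can be avoided within the SE-$T$ family, by applying a nonlinearity at each time and then averaging over time. Define $F_\omega\colon\calX\to L^2([-\omega,\omega];\bbR^2)$ and $T_{\omega,\eta}$ by
\begin{align*}
F_\omega(x)(\zeta)=(1+\zeta^2)^{\frac12}\int_0^1\big(\cos(\zeta x_t),\sin(\zeta x_t)\big)dt,\qquad T_{\omega,\eta}(x)=\big(\eta F_\omega(x),\eta^2x\big).
\end{align*}
The second component lies in $L^2([0,1])$ and makes $T_{\omega,\eta}$ admissible. The first is a mean embedding of the occupation measure of the path, so its contribution is a Gauss type kernel on measures as in \cite{Christmann2010}. Occupation measures are a standard tool in inference for diffusions \cite{Kutoyants2004}.

\begin{theorem}\label{thm:nonlinear}
Let $s>1$.
\begin{enumerate}
\item[(i)] If $n^{2s/(4s+1)}\eps_n\to\infty$, then the maps $T_{\omega_n,\eta_n}$ detect $\eps_n$ over $\calU_s$, for suitable $\omega_n\asymp\eps_n^{-1/s}$ and all sufficiently small $\eta_n>0$.
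\item[(ii)] If $n^{2s/(4s+1)}\eps_n\to0$, then for any sequence of level $\alpha$ tests, the infimum of the power over $u,v\in\calU_s$ with $d(u,v)\ge\eps_n$ is at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

For $s>5/4$, detecting a drift difference of size $\eps$ thus takes of order $\eps^{-2-1/(2s)}$ paths with a nonlinear map, and of order $\eps^{-2-5/(2s)}$ paths with the best linear one.

\section{Consequences for Kernel Selection}\label{sec:selection}

In practice one usually fixes $T$ and tunes only a bandwidth $\gamma$, using the map $T/\gamma$. The median heuristic takes $\gamma^2$ to be the median of $\norm{Tz_i-Tz_j}_\calY^2$ over $i<j$. The next result covers the kernels called ID and CEXP in \cite{Wynne2022}. It contrasts with the finite dimensional case, where tuning the bandwidth is enough for minimax optimality.

\begin{theorem}\label{thm:bandwidth}
Let $s>1$ and $\beta>0$. There are $u_n\in\calU_s$, with $d(u_n,-u_n)\ge n^{-\beta}$ for large $n$, such that for every injective linear map $T$ and all deterministic $\gamma_n>0$, the maps $T/\gamma_n$ are blind to $(P_{u_n},P_{-u_n})$. The same holds if $\gamma_n$ is given by the median heuristic.
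\end{theorem}

The maps in Theorem \ref{thm:linear}(ii) escape this conclusion by concentrating on one time, which works because of stationarity. If the drifts may differ only during an unknown period, no linear map escapes it.

\begin{theorem}\label{thm:time}
Let $s>2$.
\begin{enumerate}
\item[(i)] For every $\beta>0$ and every sequence of linear maps $T_n$ there are $u_n\in\calV_s$, with $d(u_n,-u_n)\ge n^{-\beta}$ for large $n$, such that the maps $T_n$ are blind to $(P_{u_n},P_{-u_n})$.
\item[(ii)] If $n^{1/4}\eps_n\to\infty$, then there are admissible nonlinear maps that detect $\eps_n$ over $\calV_s$.
\end{enumerate}
\end{theorem}

The exponent $1/4$ is not claimed to be optimal. It shows that the failure in (i) is caused by linearity and not by the size of $\calV_s$.

\section{Conclusion}\label{sec:conclusion}

Every admissible $T$ makes the SE-$T$ kernel characteristic, but for diffusion paths linear and nonlinear maps have different statistical limits. In the stationary model the best linear map loses a power of the sample size, which we have identified exactly. In the time dependent model linear maps have no polynomial rate. This supports the use of pointwise nonlinear features, of which the squaring map of \cite{Wynne2022} is a first example.

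Our lower bounds for linear maps concern a single SE-$T$ kernel. They do not cover the inverse multi-quadric kernel, aggregation over many kernels, or maps computed from the test data, apart from the median heuristic in Theorem \ref{thm:bandwidth}. The restriction to $s>5/4$, rather than $s>1$, in Theorem \ref{thm:linear} is used only for peaked maps, and we do not know how far it can be relaxed.

{\small
\begin{thebibliography}{99}
\bibitem{Alden2025} A. Alden, B. Horvath and Z. Issa. Signature maximum mean discrepancy two-sample statistical tests. arXiv:2506.01718, 2025.
\bibitem{Balasubramanian2021} K. Balasubramanian, T. Li and M. Yuan. On the optimality of kernel-embedding based goodness-of-fit tests. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{Bogachev1998} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{Brutsche2022} J. Brutsche and A. Rohde. Sharp adaptive and pathwise stable similarity testing for scalar ergodic diffusions. arXiv:2203.13776, 2022.
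\bibitem{Chevyrev2022} I. Chevyrev and H. Oberhauser. Signature moments to characterize laws of stochastic processes. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{Christmann2010} A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. \emph{Advances in Neural Information Processing Systems}, 2010.
\bibitem{Gao2023} H. Gao and X. Shao. Two sample testing in high dimension via maximum mean discrepancy. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{Gretton2012} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{Hagrass2026} O. Hagrass and B. K. Sriperumbudur. Regularization vs.\ convolution in kernel-based hypothesis testing. arXiv:2611.06778, 2026.
\bibitem{Hagrass2024} O. Hagrass, B. K. Sriperumbudur and B. Li. Spectral regularized kernel two-sample tests. \emph{Ann. Statist.}, 52, 2024.
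\bibitem{Ingster2003} Y. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{Kim2022} I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. \emph{Ann. Statist.}, 50, 2022.
\bibitem{Kipnis1986} C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104, 1986.
\bibitem{Kutoyants2004} Y. A. Kutoyants. \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer, 2004.
\bibitem{Li2019} T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302, 2019.
\bibitem{Meka2016} R. Meka, O. Nguyen and V. Vu. Anti-concentration for polynomials of independent random variables. arXiv:1507.00829, 2015.
\bibitem{Ramdas2015} A. Ramdas, S. Reddi, B. P\'oczos, A. Singh and L. Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. \emph{AAAI}, 2015.
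\bibitem{Razborov2013} A. Razborov and E. Viola. Real advantage. \emph{ACM Trans. Comput. Theory}, 5, 2013.
\bibitem{Schrab2023} A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj and A. Gretton. MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{Wynne2022} G. Wynne and A. B. Duncan. A kernel two-sample test for functional data. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:2008.11095.
\bibitem{Yan2023} J. Yan and X. Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. \emph{Biometrika}, 110, 2023.
\end{thebibliography}
}

\appendix
\section{Appendix}

Positive constants $c,C$ may change from line to line. They may depend on $s$ and on fixed cut-off functions, but not on $n$ or $\omega$. They do not depend on $T$, except in the proof of Theorem \ref{thm:bandwidth}, where $T$ is fixed.

\subsection{The Quadratic Littlewood-Offord Inequality}

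We use the degree two case of a theorem of Razborov and Viola \cite{Razborov2013}, as stated in \cite[Theorem 1.3]{Meka2016}.

\begin{theorem}[\textbf{Razborov-Viola}]\label{thm:RV}
Let $q$ be a multilinear polynomial of degree two in independent uniform signs $\theta_l$. Suppose there are $r$ disjoint pairs $\{l,l'\}$ for which the coefficient of $\theta_l\theta_{l'}$ has absolute value at least one. Then $\bbP(q\in J)\le Cr^{-1/16}$ for every open interval $J$ of length one, where $C$ is an absolute constant.
\end{theorem}

\subsection{Proof for Section \ref{sec:test}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:power}}]
Write $M=\MMD_k(P,Q)^2$ and $\nu_R=\norm{k}_{L^2(R\otimes R)}$. The integral operator of $k$ on $L^2(R)$ is non-negative with norm at most $\nu_R$. Hence $\int k(\cdot,y)\,d(P-Q)(y)$ has squared $L^2(R)$ norm at most $\nu_RM$. Hoeffding's decomposition gives
\[
\bbE S=n(n-1)M,\qquad \Var(S)\le C(n^3\nu_RM+n^2\nu_R^2).
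\]
Write $S^\kappa$ as a sum over pairs $i\ne j$ in $\{1,\ldots,n\}$, each summand collecting the four terms with indices in $\{i,n+i\}\times\{j,n+j\}$. Exchanging $\kappa(i)$ and $\kappa(n+i)$ preserves the law of $\kappa$ and reverses the sign of exactly the summands involving $i$. Summands for different unordered pairs are therefore orthogonal, and $\bbE(S^\kappa)^2\le Cn^2\nu_R^2$. Also $\bbE\abs{cS(k')-S(k)}\le Cn^2\vartheta'M$, and the same holds for $S^\kappa$.

By the inequalities of Chebyshev and Markov, $\bbP(S^\kappa(k')\ge S(k'))\le C(\vartheta+\vartheta^2+\vartheta')$. The left side is $\bbE\hat p$, and $\bbP(\hat p>\alpha)\le\bbE\hat p/\alpha$.
\end{proof}

\subsection{Proofs for Section \ref{sec:linear}}

Write $k=k_T$ and let $K$ be its integral operator on $L^2(\mu)$. We first record three facts about $\sigma$.

The operator $\Gamma=B(2I-B)$ has eigenvalues $1-(2a_j/(1+2a_j))^2$. It satisfies $0\le\Gamma\le I$, $\Gamma\le2B$ and $(Z/\nu)^4=\det\Gamma$. Since $\sigma^2=\nu^2(1-\sqrt{\det\Gamma})$ and $\det\Gamma\le e^{-\Tr(I-\Gamma)}$,
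\begin{align}\label{eq:sigma}
\sigma\ge c\,\nu\min(1,\norm{A}_{HS}).
\end{align}
The compression of $K$ to mean zero functions is non-negative and has Hilbert-Schmidt norm at most $\norm{k-Z}_2=\sigma$. Thus, if $\int f\,d\mu=0$,
\begin{align}\label{eq:compression}
\langle f,Kf\rangle_\mu\le\sigma\norm{f}_2^2,\qquad\Var_\mu(Kf)\le\sigma\langle f,Kf\rangle_\mu.
\end{align}
Finally, $k$ is an even function of $(x-y)/\sqrt2$, so $k-Z$ has only Hermite components of degree $j\ge2$. Conditioning on $x$ multiplies the norm of the degree $j$ component by $2^{-j/2}$. Hence $\Var_\mu(K1)\le\sigma^2/4$, and for independent $x,x',y,y'\sim\mu$,
\begin{align}\label{eq:second}
\bbE\big(k(x,y)-k(x,y')-k(x',y)+k(x',y')\big)^2=4\big(\sigma^2-2\Var_\mu(K1)\big)\ge2\sigma^2.
\end{align}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:resolution}}]
Let $h_0,\ldots,h_m$ be orthonormal in $\calH$. Since $0\le\Gamma\le I$, the min-max principle bounds $\det\Gamma$ by the determinant of the compression of $\Gamma$ to their span. Hadamard's inequality then gives
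\begin{align}\label{eq:hadamard}
(Z/\nu)^4\le\prod_{j=0}^m2\langle Bh_j,h_j\rangle.
\end{align}
Taking $m=0$ and $h_0=e_t$ proves the first claim.

Suppose the compact set $E=\{b\le r\}$ is not empty. Put $t_0=\min E$ and $t_j=\min(E\cap[t_{j-1}+256r,1])$ for as long as this is defined, ending at $t_m$. Then $\mathrm{Leb}(E)\le256r(m+1)$. With $\Delta_j=t_j-t_{j-1}$, the vectors
\[
h_0=e_{t_0},\qquad h_j=\frac{e_{t_j}-e^{-\Delta_j/2}e_{t_{j-1}}}{(1-e^{-\Delta_j})^{1/2}},\quad 1\le j\le m,
\]
are the innovations of the Ornstein-Uhlenbeck process, and are orthonormal. We have $1-e^{-\Delta_j}\ge\Delta_j/2\ge128r$, so $\langle Bh_j,h_j\rangle\le4r/(128r)=1/32$ for $j\ge1$. By \eqref{eq:hadamard}, $Z/\nu\le(2r)^{1/4}2^{-m}$. The claim follows since $(m+1)2^{-m}\le1$.
\end{proof}

We next collect the properties of \eqref{eq:alternative}, for $s>1$ and $\omega$ large. As $u$ is odd in $y$, we have $C_u=C_{-u}=1+O(\omega^{-2s-2})$ and $\int\ell_u\,d\mu=0$. The second line of \eqref{eq:score} gives $\norm{\ell_u}_\infty\le C\omega^{1-s}$. The first line and the Burkholder-Davis-Gundy inequality give $\norm{\ell_u}_p\le C_p\omega^{-s}$ for $p<\infty$. Also $0\le q_u\le C\omega^{-2s}$. Therefore $p_{\pm u}\in[\frac12,2]$, and $f=p_{-u}-p_u=-2C_u^{-1}e^{-q_u}\sinh\ell_u$ satisfies
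\begin{align}\label{eq:f}
\norm{f}_\infty\le C\omega^{1-s},\qquad\norm{f}_p\le C_p\omega^{-s},\qquad\norm{f+2\ell_u}_2\le C\omega^{-3s}.
\end{align}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:snr}}]
The second inequality follows from \eqref{eq:second} and $p_{\pm u}\ge\frac12$. For the first, use the seminorm $\norm{F}_k^2=\bbE[k(x,y)F(x)\overline{F(y)}]$, so that the MMD equals $\norm{f}_k$. We claim that for $\zeta>0$ and $t\in[0,1]$,
\begin{align}\label{eq:sines}
\norm{\sin(\zeta x_t)}_k^2\le C\sigma(1+\zeta)^{-\frac12},\qquad\norm[\Big]{\int_0^1\sin(\zeta x_t)\,dt}_k^2\le C\sigma(1+\zeta)^{-\frac92}.
\end{align}
Since $x+y$ and $x-y$ are independent, for $h,h'\in\calH$ we have
\begin{align}\label{eq:gauss}
\bbE\big[k(x,y)e^{i\hat h(x)-i\hat h'(y)}\big]=Z\exp\big(-\tfrac14\abs{h-h'}^2-\tfrac14\langle B(h+h'),h+h'\rangle\big).
\end{align}

Suppose first that $\norm{A}\le\frac12$. Then $b(t)\ge\frac12$ and $1-b(t)\le2\norm{A}$, so by \eqref{eq:gauss} and \eqref{eq:sigma},
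\[
\norm{\sin(\zeta x_t)}_k^2=\tfrac12Z\big(e^{-\zeta^2b(t)}-e^{-\zeta^2}\big)\le Z\norm{A}\zeta^2e^{-\zeta^2/2}\le C\sigma\zeta^2e^{-\zeta^2/2}.
\]
This and Minkowski's inequality give \eqref{eq:sines}.

Suppose now that $\norm{A}>\frac12$, so that $\sigma\ge c\nu$. For $\zeta\le1$, both quantities in \eqref{eq:sines} are at most $Z\le\nu$. For $\zeta>1$ we replace $\sin(\zeta x_t)$ by $e^{i\zeta x_t}$, which can only increase the seminorms. By Lemma \ref{lem:resolution},
\[
\norm{e^{i\zeta x_t}}_k^2=Ze^{-\zeta^2b(t)}\le\nu(2b(t))^{\frac14}e^{-\zeta^2b(t)}\le C\nu\zeta^{-\frac12}.
\]
The parallelogram law and $0\le B\le I$ give
\[
\abs{h-h'}^2+\langle B(h+h'),h+h'\rangle\ge\tfrac12\abs{h-h'}^2+\langle Bh,h\rangle.
\]
Moreover $\abs{e_t-e_{t'}}^2\ge\abs{t-t'}/2$ on $[0,1]$. Hence, using \eqref{eq:gauss} and then Lemma \ref{lem:resolution},
\begin{align*}
\norm[\Big]{\int_0^1e^{i\zeta x_t}dt}_k^2&\le Z\int_0^1\!\!\int_0^1e^{-\zeta^2\abs{t-t'}/16}e^{-\zeta^2b(t)/4}\,dt'dt\le\frac{CZ}{\zeta^2}\int_0^1e^{-\zeta^2b(t)/4}dt\\
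&=\frac{CZ}4\int_0^\infty e^{-\zeta^2r/4}\,\mathrm{Leb}\{b\le r\}\,dr\le C\nu\zeta^{-\frac92}.
\end{align*}
This proves \eqref{eq:sines}.

The functions $u$ and $\omega^{-2}Lu$ are odd. Each is $\omega^{-s-1}$ times a combination, with bounded coefficients, of fixed test functions multiplied by $e^{\pm i\omega y}$. Each can therefore be written as $\int_0^\infty m(\zeta)\sin(\zeta y)\,d\zeta$ with $\abs{m(\zeta)}\le C\omega^{-s-1}(1+\abs{\zeta-\omega})^{-4}$. By \eqref{eq:score}, \eqref{eq:sines} and Minkowski's inequality,
\[
\norm{\ell_u}_k\le C\sigma^{\frac12}\omega^{-s-1}\int_0^\infty\frac{(1+\zeta)^{-\frac14}+\omega^2(1+\zeta)^{-\frac94}}{(1+\abs{\zeta-\omega})^4}\,d\zeta\le C\sigma^{\frac12}\omega^{-s-\frac54},
\]
where we used $1+\omega\le(1+\zeta)(1+\abs{\zeta-\omega})$. Finally, \eqref{eq:compression} and \eqref{eq:f} give $\norm{f+2\ell_u}_k\le C\sigma^{1/2}\omega^{-3s}$, and $3s\ge s+\frac54$.
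\end{proof}

Proposition \ref{prop:blind} requires some estimates for the density $\rho$ in \eqref{eq:entropy}.

\begin{lemma}\label{lem:tilt}
Under the law $\rho\,d(\mu\otimes\mu)$, the variable $\log\rho$ has mean $H$ and variance at most $2H$. Under $\mu\otimes\mu$,
\[
\bbE_x(\bbE_y\rho)^2\le e^{H/2},\qquad\bbE_x(\bbE_y\sqrt\rho)^2\le\bbE\sqrt\rho\le e^{-H/4}.
\]
\end{lemma}

\begin{proof}
We have $H=\sum_j\sum_{i\ge2}r_j^i/(2i)$. Under the tilted law the variables $\lambda a_jN_j^2$ are independent and distributed as $\frac12r_j\chi_1^2$. The variance is therefore $\frac12\sum_jr_j^2\le2H$. Gaussian integration gives
\[
\bbE_x(\bbE_y\rho)^2=\prod_j(1-r_j^2/4)^{-\frac12},\qquad\bbE\sqrt\rho=\prod_j(1-r_j)^{\frac14}(1-r_j/2)^{-\frac12}.
\]
The logarithm of the first product is $\sum_j\sum_{i\ge1}r_j^{2i}/(2i4^i)\le H/2$. That of the second is $-\sum_j\sum_{i\ge2}(\frac14-2^{-i-1})r_j^i/i\le-H/4$. The remaining inequality holds because $\sqrt\rho$ is the kernel of a non-negative operator with Hilbert-Schmidt norm one.
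\end{proof}

For peaked $T$ we have $(k/\tau)^\lambda=e^{-H+4\sqrt H}\rho=n^{-2+\delta+o(1)}\rho$. Also $\min(y,2)\le2y^a$ for $a\in[0,1]$. So for large $n$,
\begin{equation}\label{eq:peaked}
\begin{gathered}
(\mu\otimes\mu)(k>\tau)\le n^{-2+2\delta},\qquad g/\tau\le\min(k/\tau,2)\le n^{-1+\delta}\sqrt\rho,\\
g/\tau\le n^{-2+2\delta}\rho\quad\text{if }\lambda\le1.
\end{gathered}
\end{equation}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:blind}}]
We couple the null and the alternative so that the statistics differ by $o_\bbP(\tau)$, and show that under the null they do not concentrate on any interval of length $o(\tau)$.

\emph{Step 1: coupling.} Let the pairs $(z_i,z_i')$ be independent with $z_i\sim P_n$. For $i\le n$ put $z_i'=z_i$. For $i>n$ use a maximal coupling with $z_i'\sim Q_n$. Restricted to $\{z_i\ne z_i'\}$, the laws of $z_i$ and $z_i'$ are both dominated by $\norm{f}_\infty\mu$. Write $S$ and $S'$ for statistics computed from $(z_i)$ and $(z_i')$. For every bounded symmetric $g$ and every fixed permutation $\kappa$, we claim that
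\begin{align}\label{eq:coupling}
\bbE\big(S'^\kappa(g)-S^\kappa(g)\big)^2\le C\big(n^4\langle f,Gf\rangle_\mu^2+n^3\Var_\mu(Gf)+n^2\norm{f}_\infty\norm{g}_2^2\big).
\end{align}
Since the rows of $w$ sum to zero, we may replace $g$ by its version $g^\circ$ centred under $P_n$ in each argument, and $\norm{g^\circ}_2\le C\norm{g}_2$. For $i\ne j$ put $\Delta_{ij}=g^\circ(z_i',z_j')-g^\circ(z_i,z_j)$. Then
\[
\bbE\Delta_{ij}=1_{\{i,j>n\}}\langle f,Gf\rangle_\mu,\qquad\bbE[\Delta_{ij}\mid z_i,z_i']=1_{\{j>n\}}\Big(Gf(z_i')-\int Gf\,dP_n\Big).
\]
Moreover $\bbE\Delta_{ij}^2\le C\norm{f}_\infty\norm{g}_2^2$, because $\Delta_{ij}=0$ unless $z_i\ne z_i'$ or $z_j\ne z_j'$. The three terms of Hoeffding's decomposition now give \eqref{eq:coupling}.

For the $g$ of Section \ref{subsec:criterion}, we have $n^2\norm{g}_2^2\le n^{2\delta}\tau^2$ in both cases, so the right side of \eqref{eq:coupling} is $o(\tau^2)$. In the diffuse case $g$ and $k$ give the same statistics. In the peaked case they give the same difference $S'^\kappa-S^\kappa$, unless there is a pair $i\ne j$ with $z_i\ne z_i'$ and $\max(k(z_i,z_j),k(z_i',z_j'))>\tau$. By \eqref{eq:peaked} this has probability at most $Cn^{2\delta}\norm{f}_\infty\to0$. Thus, uniformly in $\kappa$,
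\begin{align}\label{eq:close}
S'^\kappa(k)-S^\kappa(k)=o_\bbP(\tau).
\end{align}

\emph{Step 2: block sums.} Fix an integer $r$ and let $m=\lfloor n/(12r)\rfloor$. For independent $x_i,x_i',y_j,y_j'\sim P_n$ put
\[
D_{ij}=k(x_i,y_j)-k(x_i,y_j')-k(x_i',y_j)+k(x_i',y_j'),\qquad U=\sum_{i,j\le m}D_{ij}.
\]
We show that there is an absolute constant $c_1>0$ such that, for $n$ large in terms of $r$ and $\delta$,
\begin{align}\label{eq:block}
\bbP(\abs{U}\ge c_1m\tau/n)\ge c_1.
\end{align}
By symmetry $U$ has the law of $\sum\theta_i\theta_j'D_{ij}$, for independent uniform signs. Given the $D_{ij}$, the fourth moment of this sum is at most $9(\sum D_{ij}^2)^2$. By the Paley-Zygmund inequality it therefore suffices to prove
\begin{align}\label{eq:squares}
\bbP\Big(\sum D_{ij}^2\ge c(m\tau/n)^2\Big)\ge c.
\end{align}
Replacing $P_n$ by $\mu$ changes the expectation of a non-negative function of four paths by a factor of at most $16$.

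Suppose that $H\le16$. For large $n$ this forces $T$ to be diffuse, and \eqref{eq:entropy} gives $\norm{A}_{HS}\le C$. Write $k=e^{-\Tr A}e^{-Y}$ with $Y=\sum a_j(N_j^2-1)$. Then $\norm{Y}_8\le C\norm{A}_{HS}$ and $\bbE e^{-8Y}\le\exp(64\norm{A}_{HS}^2)$. Since $\abs{e^{-Y}-1}\le\abs{Y}(1+e^{-Y})$ and $e^{-\Tr A}\le\nu$, \eqref{eq:sigma} yields $\norm{k-e^{-\Tr A}}_4\le C\sigma$. Hence $\bbE D_{ij}^4\le C\sigma^4$, while $\bbE D_{ij}^2\ge c\sigma^2$ by \eqref{eq:second}. The Paley-Zygmund inequality gives \eqref{eq:squares}.

Suppose that $H>16$. Let $E_{ij}$ be the event that
\[
\abs{\log\rho(x_i,y_j)-H}\le4\sqrt H\quad\text{and}\quad\max\big(k(x_i,y_j'),k(x_i',y_j)\big)\le\tfrac14k(x_i,y_j),
\]
and put $X=\sum_{i,j\le m}\rho(x_i,y_j)1_{E_{ij}}$. If $k(x,y')>k(x,y)/4$, then $\rho(x,y)\le4\sqrt{\rho(x,y)\rho(x,y')}$. Thus, for paths drawn from $\mu$, Lemma \ref{lem:tilt} shows that each summand of $X$ has mean at least $1-\frac18-8e^{-H/4}\ge\frac12$. Under $P_n$, using Lemma \ref{lem:tilt} again and $H\le(2-\delta)\log n$, for large $n$ we obtain
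\[
\bbE X\ge m^2/32,\qquad\bbE X^2\le16\big(m^4+2m^3e^{H/2}+m^2e^{H+4\sqrt H}\big)\le17m^4.
\]
Hence $\bbP(X\ge m^2/64)\ge c$. On $E_{ij}$ we have $D_{ij}\ge k(x_i,y_j)/2$. In the diffuse case this gives $\sum D_{ij}^2\ge\nu^2X/4\ge\sigma^2X/4$. In the peaked case $k(x_i,y_j)\ge\tau$ on $E_{ij}$, so $X>0$ implies $\sum D_{ij}^2\ge\tau^2/4$. In both cases \eqref{eq:squares} follows.

\emph{Step 3: anti-concentration.} We show that for uniform $\kappa$ and every sequence $\eta_n\to0$,
\begin{align}\label{eq:anti}
\bbP(\abs{S-S^\kappa}\le\eta_n\tau)\to0,\qquad\sup_c\bbP(\abs{S-c}\le\eta_n\tau)\to0.
\end{align}
With probability tending to one, $\{\kappa(1),\ldots,\kappa(n)\}$ contains at least $n/3$ indices from each original sample. Condition on such a $\kappa$. Within this set choose disjoint blocks $I_1,\ldots,I_{2r}\subset\{1,\ldots,n\}$ and $I_1',\ldots,I_{2r}'\subset\{n+1,\ldots,2n\}$, each of size $m$, so that no two chosen indices differ by $n$. This is possible since $2rm\le n/6$.

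Take independent uniform signs $\theta_l$, and exchange the data in $I_l$ and $I_l'$ whenever $\theta_l=-1$. This preserves the law of $(z_i)$. Given the data, $S$ and $S^\kappa$ become polynomials of degree at most two in the signs. The coefficient of $\theta_l\theta_{l'}$ comes only from pairs with one index in $I_l\cup I_l'$ and the other in $I_{l'}\cup I_{l'}'$. In $S^\kappa$ all these pairs have weight one, so the coefficient is zero. In $S$ it is twice a copy of $U$.

The $r$ copies of $U$ belonging to $\{1,2\},\{3,4\},\ldots$ are independent. By \eqref{eq:block}, at least $c_1r/2$ of them have absolute value at least $c_1m\tau/n$, except with probability $C/r$. By Theorem \ref{thm:RV}, both quantities in \eqref{eq:anti} have upper limit at most $Cr^{-1/16}$. Now let $r\to\infty$.

\emph{Step 4: conclusion.} The statement on thresholds follows from \eqref{eq:close} and the second part of \eqref{eq:anti}. By \eqref{eq:close} and the first part, the events $\{S^\kappa\ge S\}$ and $\{S'^\kappa\ge S'\}$ differ with probability $o(1)$. The two $p$-values therefore satisfy $\bbE\abs{\hat p-\hat p'}\to0$. Under the null $\bbP(\hat p\le t)\le t$ for all $t$, so $\bbP(\hat p'\le\alpha)\le\alpha+o(1)$.
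\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:linear}}]
(i) Take \eqref{eq:alternative} with $\psi=1$ and $\omega=c\eps_n^{-1/s}$, where $c$ is small enough that $d(u,-u)\ge\eps_n$. Then $n\omega^{-2s-5/2}\to0$, so $\omega\ge n^{2/(4s+5)}$ for large $n$. Since $s>5/4$ we have $4s/(4s+5)>1/2$, and we can fix $\delta$ such that
\[
n^{2\delta}\omega^{1-s}\to0,\qquad n^{\frac12+5\delta}\omega^{-2s}\to0.
\]
By \eqref{eq:f} it remains to check \eqref{eq:criterion}.

If $T_n$ is diffuse then $Gf=Kf$. By \eqref{eq:compression} and Proposition \ref{prop:snr}, the left side of \eqref{eq:criterion} is at most $2n\langle f,Kf\rangle_\mu/\sigma\le Cn\omega^{-2s-5/2}$.

If $T_n$ is peaked, write $\abs{f}\le n^\delta\omega^{-s}+f_*$ with $f_*=\abs{f}1_{\{\abs{f}>n^\delta\omega^{-s}\}}$. The moment bounds in \eqref{eq:f} give $\norm{f_*}_1=O(n^{-3})$. We use $0\le g\le2\tau$ in the terms involving $f_*$ and \eqref{eq:peaked} in the others. By Lemma \ref{lem:tilt}, the left side of \eqref{eq:criterion} is then at most
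\[
n^{1+3\delta}\omega^{-2s}\,\bbE\sqrt\rho+2n^{1+4\delta}\omega^{-2s}\,\bbE_x(\bbE_y\sqrt\rho)^2+o(1)\le3n^{\frac12+5\delta}\omega^{-2s}+o(1).
\]
In both cases the bound tends to zero, so Proposition \ref{prop:blind} applies.

(ii) Let $u,v\in\calU_s$ with $d(u,v)\ge\eps_n$. Put $\Delta=\varphi_u-\varphi_v$ and $\widehat\Delta(\zeta)=\int e^{i\zeta y}\Delta(y)\,dy$. Since $W_2^{s+1}(\bbR)$ is an algebra, $\norm{\Delta}_{W_2^{s+1}}\le C$. On $[-1,1]$ the densities are bounded below and have bounded derivatives, and
\[
u'-v'=\frac{\Delta'}{\varphi_u}-\frac{\varphi_v'\Delta}{\varphi_u\varphi_v}.
\]
Hence $\norm{\Delta}_{W_2^1}\ge c\eps_n$. Frequencies $\abs{\zeta}>\omega$ contribute at most $C\omega^{-2s}$ to the square of this norm. So for $\omega=C_1\eps_n^{-1/s}$ with $C_1$ large,
\begin{align}\label{eq:signal}
\int_{-\omega}^\omega(1+\zeta^2)\abs{\widehat\Delta(\zeta)}^2d\zeta\ge c\eps_n^2.
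\end{align}
The kernel $k(x,y)=e^{-\omega^2(x_0-y_0)^2/2}$ has spectral measure $\mathcal N(0,\omega^2)$, so \eqref{eq:signal} gives $\MMD_k^2\ge c\omega^{-3}\eps_n^2$. As the marginal densities are bounded, $\norm{k}_{L^2(R\otimes R)}\le C\omega^{-1/2}$. Lemma \ref{lem:power} applies with $k'=k$ and $\vartheta\le C\omega^{5/2}/(n\eps_n^2)\to0$.

The map $Tx=(\omega\eta^{-1}\int_0^\eta x_t\,dt,\ \eta x)\in\bbR\oplus L^2([0,1])$ is linear, injective and bounded on $L^2([0,1])$. Uniformly over the class, $\bbE\abs{x_t-x_0}\le C\sqrt t$ and $\bbE\norm{x}_{L^2}^2\le C$. Thus $\norm{k_T-k}_{L^1(R\otimes R)}\le C(\omega\sqrt\eta+\eta^2)$, and Lemma \ref{lem:power} applies to $k'=k_T$ when $\eta=\eta_n$ is small enough.
\end{proof}

\subsection{Proof for Section \ref{sec:nonlinear}}

Let $F$ be a bounded continuous map from $\calX$ into a separable Hilbert space. Then $T(x)=(\eta F(x),\eta^2x)$ is admissible, and
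\begin{align}\label{eq:linearise}
\abs[\big]{\eta^{-2}(k_T(x,y)-1)+\tfrac12\norm{F(x)-F(y)}^2}\le C\eta^2\big(\sup\norm{F}^4+\norm{x-y}_{L^2}^2\big).
\end{align}
The moment $\bbE\norm{x}_{L^2}^2$ is uniformly bounded over $\calU_s$ and over $\calV_s$. So in Lemma \ref{lem:power} we may take $k'=k_T$ and $k(x,y)=\langle F(x),F(y)\rangle$. Given a uniform lower bound on $\MMD_k$, the error $\vartheta'$ is uniformly small when $\eta$ is small, and it suffices to bound $\vartheta$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:nonlinear}}]
(i) Take $F=F_\omega$ with $\omega$ as in \eqref{eq:signal}, whose proof only used $s>1$. By stationarity $\MMD_k^2$ is the left side of \eqref{eq:signal}. Also $\norm{k}_{L^2(R\otimes R)}^2=\norm{\Sigma}_{HS}^2\le\norm{\Sigma}\,\Tr\,\Sigma$, where $\Sigma=\bbE_R[F\otimes F]$.

We bound $\Sigma$ by the standard estimate for additive functionals of reversible processes \cite{Kipnis1986}. Under $P_u$ the generator $L_u$ is self-adjoint on $L^2(\varphi_u)$, with Dirichlet form $\frac12\int h'^2\varphi_u$. For $a\ge0$ we have $\int_0^1\int_0^1e^{-a\abs{t-t'}}dt\,dt'\le2e/(1+a)$. The spectral theorem therefore gives, for bounded $\Phi$,
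\begin{align}\label{eq:KV}
\bbE_{P_u}\Big(\int_0^1\Phi(x_t)dt\Big)^2\le2e\langle\Phi,(1-L_u)^{-1}\Phi\rangle_{L^2(\varphi_u)}=2e\sup_h\Big(\int\Phi h\varphi_u\Big)^2,
\end{align}
where the supremum is over test functions with $\int(h^2+\frac12h'^2)\varphi_u\le1$. Both $\varphi_u$ and $\varphi_u'^2/\varphi_u$ are bounded and integrable, uniformly over $\calU_s$. So for these $h$, the functions $h\varphi_u$ and $(h\varphi_u)'$ are bounded in $L^1(\bbR)$ and in $L^2(\bbR)$. It follows that $(1+\zeta^2)^{1/2}\widehat{h\varphi_u}(\zeta)$ is bounded in $L^2(\bbR)$ and in $L^\infty(\bbR)$.

By \eqref{eq:KV}, the $L^2$ bound gives $\bbE\langle F,e\rangle^2\le C$ for every unit vector $e$, so $\norm{\Sigma}\le C$. The $L^\infty$ bound gives $\bbE\abs{F(x)(\zeta)}^2\le C$ for each $\zeta$, so $\Tr\,\Sigma\le C\omega$. Hence $\vartheta\le C\omega^{1/2}/(n\eps_n^2)\to0$.

(ii) We use Ingster's method \cite{Ingster2003}. Let $\chi_0\ne0$ be smooth and supported in $(0,1)$. For $J=\lfloor c\eps_n^{-1/s}\rfloor$ and $\theta\in\bbR^J$ put
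\[
u_\theta(y)=c_0J^{-s-1}\sum_{j=0}^{J-1}\theta_j\chi_0(Jy-j).
\]
If $c_0$ and then $c$ are small, every sign vector $\theta$ gives $u_\theta\in\calU_s$ and $d(0,u_\theta)\ge\eps_n$. For non-integer $s$, the norm bound follows by interpolation between integer orders.

The centred score $\tilde\ell_\theta=\ell_{u_\theta}-\int u_\theta\varphi$ is linear in $\theta$, and by \eqref{eq:score},
\[
\norm{\tilde\ell_\theta}_2^2\le\int(u_\theta^2+\tfrac14u_\theta'^2)\varphi\le CJ^{-2s-1}\sum_j\theta_j^2.
\]
So $\langle\tilde\ell_\theta,\tilde\ell_{\theta'}\rangle_\mu=\theta^\top\Xi\theta'$ for a matrix with $\norm{\Xi}\le CJ^{-2s-1}$. For sign vectors, $\norm{\ell_{u_\theta}}_\infty\le C$ and $\norm{\ell_{u_\theta}}_4\le CJ^{-s}$. Expanding \eqref{eq:density} then gives $\norm{p_{u_\theta}-1-\tilde\ell_\theta}_2\le CJ^{-2s}$. Hence
\[
\langle p_{u_\theta},p_{u_{\theta'}}\rangle_\mu=1+\langle p_{u_\theta}-1,p_{u_{\theta'}}-1\rangle_\mu\le1+\theta^\top\Xi\theta'+CJ^{-3s}.
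\]
For independent uniform sign vectors $\theta,\theta'$ we obtain
\[
\bbE\langle p_{u_\theta},p_{u_{\theta'}}\rangle_\mu^n\le\exp\big(Cn^2J^{-4s-1}+CnJ^{-3s}\big)\to1,
\]
because $nJ^{-2s-1/2}\to0$. The mixture of the laws $\mu^{\otimes n}\otimes P_{u_\theta}^{\otimes n}$ thus has vanishing $\chi^2$ divergence from the null law $\mu^{\otimes2n}$. The average power of any level $\alpha$ test is therefore at most $\alpha+o(1)$.
\end{proof}

\subsection{Proofs for Section \ref{sec:selection}}

Let $u$ be as in \eqref{eq:alternative}, with $s>1$, and let $f=p_{-u}-p_u$. Fix $C_0$, and call $h\in\calH$ a \emph{shift} for $\psi$ if $\abs{h}\le C_0$ and $h=1$ on the support of $\psi$ in $[0,1]$. Write $\partial$ for the derivative in the direction $h$. Constants may now depend on $C_0$. The next lemma shows that $f$ is almost orthogonal to every function that is smooth along a shift.

\begin{lemma}\label{lem:oscillation}
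Let $h$ be a shift for $\psi$, and let $\Phi$ be bounded with bounded derivatives of all orders along $h$. Then for every $j\ge2$,
\[
\abs{\langle\Phi,f\rangle_\mu}\le C_j\,\omega^{-j}\sum_{m=0}^j\norm{\partial^m\Phi}_2 .
\]
\end{lemma}

\begin{proof}
Let $u^\theta$ be \eqref{eq:alternative} with $\sin(\omega y+\theta)$ in place of $\sin(\omega y)$, and put $F(x,\theta)=C_u^{-1}\exp(\ell_{u^\theta}-q_{u^\theta})$, using the second line of \eqref{eq:score}. If $F_l(x)$ are the Fourier coefficients of $F$ in $\theta$, then
\[
f=F(\cdot,\pi)-F(\cdot,0)=-2\sum_{l\text{ odd}}F_l.
\]
The exponent of $F$ consists of time integrals and endpoint values of functions of $(t,x_t,\omega x_t+\theta)$. These functions vanish for $t$ outside the support of $\psi$. They and all their derivatives in the second argument are bounded uniformly in $\omega$, since $s>1$. The operator $\calD=\partial-\omega\partial_\theta$ differentiates only the second argument, so $\abs{\calD^mF}\le C_m$ for all $m$.

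We have $il\omega F_l=\partial F_l-(\calD F)_l$, and the same identity holds with $\calD^mF$ in place of $F$. The adjoint of $\partial$ under $\mu$ is $\partial^*\Phi=\hat h\Phi-\partial\Phi$. Integrating by parts $j$ times gives
\[
(il\omega)^j\int\Phi F_l\,d\mu=\sum_{m=0}^j\binom jm(-1)^m\int\big((\partial^*)^{j-m}\Phi\big)(\calD^mF)_l\,d\mu.
\]
Each $(\partial^*)^{j-m}\Phi$ is a sum of derivatives of $\Phi$ of order at most $j$, multiplied by polynomials in $\hat h$ and $\abs{h}^2$. By the Cauchy-Schwarz inequality, the right side is at most $C_j\sum_{m\le j}\norm{\partial^m\Phi}_2$ in absolute value. Summing over odd $l$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:dichotomy}
Let $s>1$, $\beta>0$ and $\omega\asymp n^{\beta/s}$, and fix an integer $J>4s/\beta$. Let $\psi$ range over a fixed finite set, possibly depending on $n$. Suppose that for each large $n$, either the operator $A$ of $T_n$ has $J$ eigenvalues at least $c\omega$, or there is a shift $h$ for $\psi$ with $\norm{T_nh}_\calY\le\omega^{1/2}$. Then the maps $T_n$ are blind to $(P_u,P_{-u})$.
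\end{lemma}

\begin{proof}
Choose $\delta$ such that $n^{4\delta}\omega^{1-s}\to0$, so that $n^{4\delta}\norm{f}_\infty\to0$ by \eqref{eq:f}. We check \eqref{eq:criterion} for $T=T_n$.

If $\lambda\le1$ then $T$ is peaked. By \eqref{eq:peaked} and Lemma \ref{lem:tilt}, the left side of \eqref{eq:criterion} is at most
\[
\norm{f}_\infty^2\big(n^{2\delta}+n^{-1+4\delta}e^{H/2}\big)\le2n^{4\delta}\norm{f}_\infty^2\to0.
\]

Now let $\lambda>1$, so that $H(1)<2\log n$. If $J$ eigenvalues were at least $c\omega$, then \eqref{eq:entropy} would give $H(1)\ge\frac J2\log\omega-C>2\log n$ for large $n$. So the shift $h$ exists. With $\partial$ acting on the first argument, we claim that for $m\ge0$,
\begin{align}\label{eq:derivatives}
\norm{\partial^mg}_2\le C_m\,\tau\,\omega^{m/2}.
\end{align}
For $m=0$ this follows from the definition of $\tau$ and \eqref{eq:peaked}. For $m\ge1$ write $k=e^{-V}$. Then
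\[
\partial V=\langle T(x-y),Th\rangle_\calY,\qquad\partial^2V=\norm{Th}_\calY^2\le\min(\omega,C\norm{A}),\qquad\partial^3V=0.
\]
Let $h_j$ be the coordinates of $h$ in an eigenbasis of $A$. Under $\rho\,d(\mu\otimes\mu)$ the variable $\partial V$ is centred Gaussian, with variance
\[
\sum_j\frac{2a_j^2h_j^2}{1+2\lambda a_j}\le\min(\omega,C\norm{A}^2).
\]
Consequently $R_m=\sum_{i+2l=m}\abs{\partial V}^i(\partial^2V)^l$ satisfies $\norm{\sqrt\rho\,R_m}_2\le C_m\min(1,\norm{A})\,\omega^{m/2}$.

In the diffuse case $\abs{\partial^mg}\le C_mkR_m=C_m\nu\sqrt\rho\,R_m$, and $\nu\min(1,\norm{A})\le C\sigma\le C\tau$ by \eqref{eq:sigma}. In the peaked case we use $\abs{(y\frac d{dy})^i\Theta(y)}\le C_i\min(y,2)$ and \eqref{eq:peaked} to get $\abs{\partial^mg}\le C_m\tau\sqrt\rho\,R_m$. This proves \eqref{eq:derivatives}.

The derivatives of $g$ along $h$ are bounded, since $\abs{\partial V}\le\norm{Th}_\calY\sqrt{2V}$. Apply Lemma \ref{lem:oscillation} to $\Phi=g(\cdot,y)$ and take the $L^2(\mu)$ norm in $y$. This gives $\norm{Gf}_2\le C_j\tau\omega^{-j/2}$ for every $j\ge2$. Taking $j$ large proves \eqref{eq:criterion}.
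\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bandwidth}}]
Take $\psi=1$ and $\omega=cn^{\beta/s}$, with $c$ small enough that $d(u,-u)\ge n^{-\beta}$. The constant function $h=1$ is a shift, with $C_0=\abs{h}$. As $T$ is injective, its operator $A$ has infinitely many positive eigenvalues. If $\norm{Th}_\calY/\gamma_n>\omega^{1/2}$, then the $J$ largest eigenvalues of $A/\gamma_n^2$ are at least $c'\omega$, where $c'$ depends only on $T$ and $J$. So Lemma \ref{lem:dichotomy} applies to $T/\gamma_n$.

Now let $\hat\gamma$ be given by the median heuristic, which is invariant under permutations of the data. Under $\mu\otimes\mu$, the distribution function of $\norm{T(x-y)}_\calY^2$ is continuous and strictly increasing on $[0,\infty)$, so it has a unique median $\gamma_0^2>0$. Under both the null and the alternative, the empirical distribution function converges to it pointwise in probability. Indeed its variance is $O(1/n)$ and $p_{\pm u}\to1$ uniformly. Hence $\hat\gamma\to\gamma_0$ in probability.

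For $\gamma\in[\gamma_0/2,2\gamma_0]$, the functions $\dot k_\gamma=\frac d{d\gamma}k_{T/\gamma}$ and their derivatives of each order along $h$ are uniformly bounded. Under the null $\bbE S^\kappa(\dot k_\gamma)^2\le Cn^2$, by centring as in Step 1 of the proof of Proposition \ref{prop:blind}. By Lemma \ref{lem:oscillation} and \eqref{eq:coupling}, the same bound holds for $S'^\kappa$. When $\hat\gamma$ lies in this interval,
\[
\abs[\big]{S^\kappa(k_{T/\hat\gamma})-S^\kappa(k_{T/\gamma_0})}\le\abs{\hat\gamma-\gamma_0}^{\frac12}\Big(\int_{\gamma_0/2}^{2\gamma_0}S^\kappa(\dot k_\gamma)^2d\gamma\Big)^{\frac12}=o_\bbP(n),
\]
uniformly in $\kappa$, and likewise for $S'^\kappa$.

The fixed map $T/\gamma_0$ is diffuse for large $n$, has $\tau\asymp n$, and satisfies \eqref{eq:criterion} by the proof of Lemma \ref{lem:dichotomy}. By \eqref{eq:close}, the null and alternative statistics with the median heuristic are thus both within $o_\bbP(\tau)$ of $S^\kappa(k_{T/\gamma_0})$. Applying \eqref{eq:anti} to $T/\gamma_0$, we conclude as in Step 4 of the proof of Proposition \ref{prop:blind}.
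\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:time}}]
(i) Fix an integer $J>4s/\beta$. Choose smooth functions $h_1,\ldots,h_J$ with disjoint supports in $(0,1)$, and smooth non-zero $\psi_1,\ldots,\psi_J$ such that $h_j=1$ on the support of $\psi_j$. Put $C_0=\sum_j\abs{h_j}$. Take $\omega=cn^{\beta/s}$, with $c$ small enough that each $\psi_j$ gives $d(u,-u)\ge n^{-\beta}$.

Suppose that $\norm{T_n\sum_jc_jh_j}_\calY>\omega^{1/2}$ whenever $\max_j\abs{c_j}=1$. By the min-max principle, $A$ then has $J$ eigenvalues at least $\omega/C_0^2$, and we take $\psi=\psi_1$. Otherwise there is $h=\sum_jc_jh_j$ with $\max_j\abs{c_j}=1$ and $\norm{T_nh}_\calY\le\omega^{1/2}$. After a change of sign, $c_j=1$ for some $j$. Then $h$ is a shift for $\psi_j$, and we take $\psi=\psi_j$. Lemma \ref{lem:dichotomy} now gives the result.

(ii) Since $s>2$, the space $W_2^{s-1}(\bbR^2)$ is a reproducing kernel Hilbert space with a bounded, continuous feature map $\Phi$. Put
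\[
F(x)=\Big(\Phi(0,x_0)+\Phi(1,x_1),\ \int_0^1\Phi(t,x_t)\,dt\Big).
\]
Potentials in $\calV_s$ have uniformly bounded continuous derivatives up to order two. So \eqref{eq:density} applies, and $c\le p_u\le C$. By \eqref{eq:score}, $\log(p_u/p_v)$ equals a constant plus $\langle\Psi,F\rangle$, where
\[
\Psi=\Big(\tfrac12(u-v),\ -\tfrac12(\partial_t+L)(u-v)-\tfrac18\big((\partial_yu)^2-(\partial_yv)^2\big)\Big)
\]
has norm at most $C$. Thus $\langle\Psi,\bbE_{P_u}F-\bbE_{P_v}F\rangle$ is the sum of the two Kullback-Leibler divergences between $P_u$ and $P_v$. By Girsanov's theorem,
\[
C\norm{\bbE_{P_u}F-\bbE_{P_v}F}\ge\frac18\,\bbE_{P_u}\int_0^1(\partial_yu-\partial_yv)^2(t,x_t)\,dt\ge c\,d(u,v)^2.
\]
For the bounded kernel $k(x,y)=\langle F(x),F(y)\rangle$ this gives $\MMD_k^2\ge c\eps_n^4$, so $\vartheta\le C/(n\eps_n^4)\to0$. Lemma \ref{lem:power} and \eqref{eq:linearise} complete the proof.
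\end{proof}

\end{document}
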